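\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}[Lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}
\newtheorem{Remark}[Lemma]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}
\newcommand{\eps}{\epsilon}
\newcommand{\co}{\operatorname{co}}

\title{Generalization Bound for Neural Ordinary Differential Equations with Measurable Weights and One-Sided Lipschitz Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural ordinary differential equations on $\R^d$ whose dynamics function is a deep network with Lipschitz activations and Frobenius-bounded weights. We prove a generalization bound of order $\sqrt{d/n}$ that is independent of the width, has no logarithm of the sample size $n$, and requires the weights only to be measurable in time. The horizon $T$ enters exponentially only through $e^{\max(\lambda,0)T}$, where $\lambda$ is the one-sided Lipschitz constant of the dynamics. The bound is therefore polynomial in $T$ for nonexpansive dynamics and uniform in $T$ for contractive dynamics. A lower bound shows that $\sqrt{d/n}$ and the exponential rate are optimal. Verma and Kumar stated a bound of order $d^{3/4}/\sqrt n$ for weights that are Lipschitz in time, with the two-sided Lipschitz constant in the exponent. Our bound has a polynomial factor in the weight norms that theirs lacks, and we show that without such a factor their statement fails. The proof rests on a chaining functional that is stable under both convex hulls and composition.
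\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
A neural ordinary differential equation (neural ODE, \cite{Chen}) sends an input $x\in\R^d$ to the value $z(T)$ of the solution of
\begin{equation}\label{eq:ode}
\frac{dz(t)}{dt}=f(z(t),t,\theta(t)),\qquad z(0)=x,
\end{equation}
where $f$ is a neural network with parameters $\theta(t)$. Such a model has infinite depth and, when $\theta$ depends on time, infinitely many parameters.

Marion \cite{Marion} obtained the rate $n^{-1/4}$ when $f$ is linear in $\theta$ and $\theta$ is Lipschitz in time. Verma and Kumar \cite{VK} considered $N$-layer dynamics functions, again with weights that are Lipschitz in time. Their main theorem states a width-independent bound whose leading term grows like $e^{L_fT}d^{3/4}/\sqrt n$, where $L_f$ is the Lipschitz constant of $f$ in the state. This leaves three questions. Is regularity in time needed? What is the right power of $d$? Must the bound be exponential in $L_fT$ even when the flow is stable?

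\textbf{Contribution.} We answer all three. Let $a$ bound the product of the Frobenius norms of the layers, and let $\lambda\le L_f$ be the one-sided Lipschitz constant of $f$, which may be zero or negative. Put $\tau=T$ if $\lambda\ge0$ and $\tau=\min(T,1/|\lambda|)$ otherwise. Theorem \ref{thm:main} bounds the generalization gap, up to the usual confidence term, by
\[
\big(C\log(e+a\tau)\big)^{N+3}(1+L_f\tau)(1+a\tau)\,\mu V\sqrt{\frac dn}.
\]
Here $\mu$ is the Lipschitz constant of the loss, and $V$ is a Gronwall bound on the output with exponential factor $e^{\max(\lambda,0)T}$. The result holds for all widths, all Lipschitz activations and all measurable weights. Theorem \ref{thm:lower} gives a lower bound of order $(a/L_f)\mu V\sqrt{d/n}$. It also shows that the bound of \cite{VK} cannot hold as stated, so our theorem corrects that bound as well as extending it.

\textbf{Organization.} Section \ref{sec:related} reviews earlier work. Section \ref{sec:prelim} collects Gaussian tools and defines our chaining functional, and Section \ref{sec:problem} sets out the assumptions. The lemmas, the two theorems and a comparison with other bounds are in Section \ref{sec:main}. Section \ref{sec:concl} concludes, and the appendix contains the proofs.

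\section{RELATED WORKS}\label{sec:related}
\textbf{Generalization of continuous-depth models.} Besides \cite{Marion,VK}, Bleistein and Guilloux \cite{BG} treat neural controlled differential equations by covering the parameter space. E, Ma and Wu \cite{EMW} treat ReLU flows under a weighted path norm. Huang, Sun and Wu \cite{HSW} obtain the rate $n^{-1/2}$ for dynamics with one hidden layer and weights in $H^1$ in time. Hanson and Raginsky \cite{HR22} exploit stability for compositions of finitely many autonomous flows. In \cite{HR24} they obtain the rate $n^{-1/2}$ for measurable controls, whenever the Chen--Fliess series converges suitably. They suggest slicing the horizon and using logarithmic norms as further directions, and point to composite classes as the obstacle to slicing. We follow both suggestions.

\textbf{Generalization bounds for neural networks.} Viewing a Frobenius-bounded layer as a convex hull of neurons goes back to \cite{NTS,GRS}. Width-independent bounds for feedforward networks with general Lipschitz activations appear in \cite{VSS,MS}. Our composition lemma adapts the layerwise covering argument of \cite{BFT}. Daniely and Granot \cite{DG} analyze networks through a different notion of description length.

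\textbf{Chaining and codes.} Maurer \cite{MaurerChain} proved a chain rule for Gaussian widths. It loses a constant factor at each composition and involves the Gaussian width of difference quotients of the outer class. The interpretation of majorizing measures as variable-length codes is due to Maurer \cite{MaurerCodes} and was developed by Chu and Raginsky \cite{CR}. We modify it by letting the evaluation points move between scales. Lemma \ref{lem:online} is Talagrand's greedy partitioning argument \cite{Tal}, run on a set that grows from one scale to the next. A different sequential extension of majorizing measures, designed for online learning, appears in \cite{BDR}.

\section{PRELIMINARIES}\label{sec:prelim}
The letters $C,c$ denote positive universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $B_p$ for the closed unit ball of $\R^p$. Fix $n$, and equip $H_p=(\R^p)^n$ with the inner product $\langle v,w\rangle=\frac1n\sum_i\langle v_i,w_i\rangle$, its norm $\|\cdot\|$, and closed balls $B(v,r)$. A map $f:B_p\to\R^q$ acts on $\x\in B_p^n$ by $f(\x)=(f(x_i))_{i\le n}\in H_q$.

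\begin{Definition}
Let $g$ be a standard Gaussian vector of the Euclidean space $H_q$. The Gaussian width of a nonempty bounded set $Q\subset H_q$ is $G(Q)=\E\sup_{v\in Q}\langle g,v\rangle$.
\end{Definition}
Equivalently, $G(Q)=n^{-1/2}\E\sup_{v\in Q}\sum_i\langle g_i,v_i\rangle$ with independent $g_i\sim N(0,I_q)$. The width is nonnegative and monotone, and $G(Q+Q')=G(Q)+G(Q')$.

\begin{Lemma}[Sudakov, Talagrand; {\cite[Section 2.4]{Tal}}]\label{lem:sud}
There are universal constants $\rho\ge4$ and $c_0>0$ such that, for every $\eps>0$:
\begin{itemize}
\item[(i)] every nonempty bounded $Q$ has a partition into $m$ sets of diameter at most $\eps$ with $\eps\sqrt{\log m}\le CG(Q)$;
\item[(ii)] if $t_1,\dots,t_m$ are at mutual distances at least $\eps/2$ and $\emptyset\ne Q_l\subset B(t_l,2\eps/\rho)$, then
$G(\bigcup_lQ_l)\ge c_0\eps\sqrt{\log m}+\min_lG(Q_l)$.
\end{itemize}
\end{Lemma}

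\begin{Lemma}\label{lem:union}
Let $(v_\omega)$ be a countable family with $\|v_\omega\|\le r$, and let $\sum_\omega e^{-I_\omega}\le1$. Then $X=\sup_\omega(\langle g,v_\omega\rangle-r\sqrt{2I_\omega})_+$ satisfies $\|X\|_{L^2}\le\sqrt2\,r$.
\end{Lemma}
\begin{proof}
For $t>0$ we have $\mathbb P(X>t)\le\sum_\omega e^{-(\sqrt{2I_\omega}+t/r)^2/2}\le e^{-t^2/(2r^2)}$. Integrate against $2t\,dt$.
\end{proof}

\begin{Lemma}\label{lem:risk}
Let $\mathcal H$ be a class of continuous maps from a compact set $\mathcal X\subset\R^d$ to $\R^d$. Suppose that, on their outputs, $\ell(y,\cdot)$ is $\mu$-Lipschitz with values in $[0,M]$. For an i.i.d.\ sample, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\[
\E\,\ell(y,h(x))\le\frac1n\sum_{i=1}^n\ell(y_i,h(x_i))+\mu\sqrt{\frac{2\pi}n}\sup_{\x\in\mathcal X^n}G(\mathcal H(\x))+M\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{Lemma}
\begin{proof}
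Apply the Rademacher bound \cite[Theorem 3.3]{Mohri} to the loss class. Replacing signs by standard Gaussians $\xi_i$ costs a factor $\sqrt{\pi/2}$. The Sudakov--Fernique inequality then compares $\sum_i\xi_i\ell(y_i,h(x_i))$ with $\mu\sum_i\langle g_i,h(x_i)\rangle$.
\end{proof}

Our functional is the cost of describing a function more and more accurately at points that are themselves still moving. Given $\eps>0$, we always write $\eps_k=\eps\rho^{-k}$.

\begin{Definition}[Tracking cost]\label{def:track}
Let $\F$ be a class of maps $B_p\to\R^q$, and let $\eps,s>0$. An \emph{$(\eps,s)$-stream} is a sequence $\x_0,\x_1,\ldots\in B_p^n$ with $\|\x_k-\x_{k-1}\|\le s\eps_k$ for $k\ge1$. An \emph{$(\eps,s)$-protocol} is a deterministic rule for a sender, who knows $f\in\F$, and a receiver, who does not. In round $k=0,1,\dots$:
\begin{enumerate}
\item Both see $\x_k$. The points and messages seen so far determine a countable set of messages $\omega$, with lengths $I(\omega)$ satisfying $\sum_\omega e^{-I(\omega)}\le1$.
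\item The sender transmits one of them, chosen from $f$ and $\x_0,\dots,\x_k$. Its length is denoted by $I_k$.
\item From the points and messages seen so far, the receiver outputs $v_k\in H_q$.
\end{enumerate}
We require $\|v_k-f(\x_k)\|\le\eps_k$ for every $f$, every $(\eps,s)$-stream and every $k$. The \emph{cost} of the protocol is the supremum of $\sum_k\eps_k\sqrt{I_k}$ over $f$ and the stream. Set
\[
\Gamma(\F,s)=\sup_{\eps>0}\ \inf\{\text{cost of an $(\eps,s)$-protocol for }\F\}.
\]
A class is \emph{normalized} if it consists of $1$-Lipschitz maps $B_p\to B_q$. For such a class, and a fixed parameter $\alpha\in(0,1]$, put
\[
\gamma(\F)=1+\sup_{s\ge1}s^{-\alpha}\,\Gamma(\F,s).
\]
\end{Definition}

Messages that are never sent are discarded. A message may consist of several successive parts, whose lengths then add. For a fixed stream, the possible transcripts of rounds $0,\dots,k$ have total lengths $\bar I_k=I_0+\dots+I_k$ satisfying
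\begin{equation}\label{eq:kraft}
\sum_{\text{transcripts}}e^{-\bar I_k}\le1,\qquad\sum_k\eps_k\sqrt{\bar I_k}\le2\sum_k\eps_k\sqrt{I_k}.
\end{equation}
The second inequality follows from $\sqrt{\bar I_k}\le\sum_{j\le k}\sqrt{I_j}$ and $\sum_{k\ge j}\eps_k\le2\eps_j$.

\section{THE LEARNING PROBLEM}\label{sec:problem}
The dynamics function in \eqref{eq:ode} is the $N$-layer network
\begin{equation}\label{eq:net}
f_t(z):=f(z,t,\theta(t))=\sigma_N\Big(A_N(t)\,\sigma_{N-1}\big(\cdots\sigma_1(A_1(t)z+b_1(t))\cdots\big)+b_N(t)\Big)
\end{equation}
from $\R^d$ to $\R^d$, with arbitrary hidden widths. Each $\sigma_j$ applies a $1$-Lipschitz function to each coordinate. These functions may differ between neurons, depend on time, and be learned. In particular, the last layer may be linear. An $L_\sigma$-Lipschitz activation is included by moving the factor $L_\sigma$ into $A_j$ and $b_j$.

Let $h_\theta(x)=z(T)$, where $\theta$ ranges over a fixed set $\Theta$. For an i.i.d.\ sample $(x_i,y_i)_{i\le n}$, the expected and empirical risks are
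\[
R(h)=\E\,\ell(y,h(x)),\qquad R^n(h)=\frac1n\sum_{i=1}^n\ell(y_i,h(x_i)).
\]
The following are assumed for all $\theta\in\Theta$ and $t\in[0,T]$.

\medskip\noindent\textbf{Assumption 1.} The map $t\mapsto f_t(z)$ is measurable for each $z$, and $\prod_{j=1}^N\|A_j(t)\|_F\le a$, where $a>0$.

\medskip\noindent\textbf{Assumption 2.} For all $z,z'\in\R^d$,
\[
|f_t(z)-f_t(z')|\le L_f|z-z'|,\qquad\langle f_t(z)-f_t(z'),z-z'\rangle\le\lambda|z-z'|^2.
\]

\noindent\textbf{Assumption 3.} Almost surely $|x|\le R_X$, where $R_X>0$. Also $|f_t(0)|\le\beta$.

\medskip\noindent\textbf{Assumption 4.} On the possible predictions, $\ell(y,\cdot)$ is $\mu$-Lipschitz and takes values in $[0,M]$.

\medskip
Assumption 2 only names two constants, since it always holds with $\lambda=L_f=a$. We may and do take $|\lambda|\le L_f\le a$. Equation \eqref{eq:ode} has a unique absolutely continuous solution by Carath\'eodory's theorem. With $\lambda_+=\max(\lambda,0)$, define
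\begin{equation}\label{eq:V}
\tau=\begin{cases}T,&\lambda\ge0,\\ \min(T,1/|\lambda|),&\lambda<0,\end{cases}
\qquad V=(R_X+\beta\tau)\,e^{\lambda_+T}.
\end{equation}
Gronwall's inequality gives $|h_\theta(x)|\le V$.

\section{MAIN RESULTS}\label{sec:main}
We first develop rules for the tracking cost and then apply them to networks and flows. All proofs are in Appendix \ref{app}. No constant $C$ depends on $n$, on $\alpha$ or on any dimension.

\begin{Lemma}[Elementary rules]\label{lem:basic}
The quantity $\Gamma(\F,s)$ is nondecreasing in $\F$ and in $s$. For a fixed map $f_0$ and $b>0$,
\begin{equation}\label{eq:rules}
\Gamma(f_0+b\F,s)=b\,\Gamma(\F,bs),\qquad\Gamma(\F+\F',s)\le2\Gamma(\F,2s)+2\Gamma(\F',2s).
\end{equation}
If $\F$ is normalized, the following also hold.
\begin{itemize}
\item[(i)] Only $\eps\le1$ need be considered in the definition of $\Gamma$. For all $\eps>0$ and $s\ge1$ there is an $(\eps,s)$-protocol of cost at most $s^\alpha\gamma(\F)$ whose outputs lie in $B_q^n$ and vanish when $\eps_k>1$.
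\item[(ii)] We have $\gamma(\F)<\infty$, and the uniform closure satisfies $\gamma(\overline\F)\le C\gamma(\F)$.
\item[(iii)] If $\F$ is covered by $m(r)$ balls of radius $r$ in the uniform norm, then
$\gamma(\F)\le1+\sup_{\eps\le1}\sum_k\eps_k\sqrt{\log m(\eps_k)}$.
\end{itemize}
\end{Lemma}

Let $\mathcal L$ be the class of $1$-Lipschitz maps $[-1,1]\to[-1,1]$, and $\mathcal C$ the class of constant maps $B_d\to B_d$. For $r\le1$ their classical covering bounds are $\log m(r)\le C/r$ and $\log m(r)\le d\log(3/r)$. Hence
\begin{equation}\label{eq:base}
\gamma(\mathcal L)\le C,\qquad\gamma(\mathcal C)\le C\sqrt d.
\end{equation}

\begin{Lemma}[Tracking controls the width]\label{lem:chain}
If $\F$ is normalized and $\x\in B_p^n$, then $\|\sup_{f\in\F}\langle g,f(\x)\rangle_+\|_{L^2}\le C\gamma(\F)$. In particular, $G(\F(\x))\le C\gamma(\F)$.
\end{Lemma}

\begin{Lemma}[Coding a growing sum]\label{lem:online}
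Let $\eps>0$. Suppose that in round $k$ both parties are shown a nonempty bounded set $Q_k\subset H_q$, and the sender alone is shown a point $w_k\in Q_k$. There is a rule for messages and outputs such that, for all such sequences,
\[
\|v_k-(w_0+\dots+w_k)\|\le\eps_k,\qquad\sum_k\eps_k\sqrt{I_k}\le C\Big(\eps+\sum_kG(Q_k)\Big).
\]
\end{Lemma}

For normalized $\F$, let $\co_d\F$ be the uniform closure of the class of maps $(c_1f_1,\dots,c_df_d)$, where each $f_i$ is a finite convex combination of members of $\F$, $c_i\ge0$ and $\sum_ic_i^2\le1$. This class is normalized and is closed under multiplication by numbers in $[0,1]$.

\begin{Lemma}[Convex hulls]\label{lem:conv}
If $\F$ is normalized and $d\ge1$, then $\gamma(\co_d\F)\le C\alpha^{-1}\sqrt d\,\gamma(\F)$.
\end{Lemma}

\begin{Lemma}[Compositions]\label{lem:comp}
Let $\F_1,\dots,\F_J$ be normalized classes of $\kappa$-Lipschitz maps with matching dimensions, where $1/4\le\kappa\le1$. With $S=\sum_{i=0}^{J-1}\kappa^{i/2}$,
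\[
\gamma(\F_J\circ\dots\circ\F_1)\le CS^{2+\alpha}\max_j\gamma(\F_j).
\]
\end{Lemma}

\begin{Remark}
The constant $C$ in Lemma \ref{lem:comp} is paid once, whatever $J$ is. A constant paid at every composition would put a multiple of $L_fT$ back into the exponent.
\end{Remark}

\begin{Lemma}[Networks]\label{lem:net}
There is a normalized class $\mathcal N$ of maps $B_d\to B_d$, closed under multiplication by numbers in $[0,1]$, with $\gamma(\mathcal N)\le(C/\alpha)^{N+1}\sqrt d$, that contains
\[
u\mapsto\frac{f(ru)-f(0)}{ar}
\]
for every $r>0$ and every network $f$ of the form \eqref{eq:net} with $\prod_j\|A_j\|_F\le a$.
\end{Lemma}

\begin{Lemma}[Flows]\label{lem:flow}
Let $\mathcal E$ be a normalized class of maps $B_d\to B_d$, and let $K,T'\ge1$. Consider any family of vector fields $(F_t)_{0\le t\le T'}$, measurable in $t$, with $F_t\in K\mathcal E$. Suppose that their flow maps $\Phi_{t_0,t}$, $t_0\le t$, send $B_d$ into itself and are $e^{-(t-t_0)}$-Lipschitz. Then the class $\mathcal G$ of all the maps $\Phi_{0,T'}$ satisfies
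\[
\gamma(\mathcal G)\le C\alpha^{-2}K^{2+\alpha}\gamma(\mathcal E).
\]
\end{Lemma}

\begin{Theorem}[Generalization bound for neural ODEs]\label{thm:main}
Let Assumptions 1--4 hold, and let $\tau,V$ be as in \eqref{eq:V}. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\[
R(h_\theta)\le R^n(h_\theta)+\big(C\log(e+a\tau)\big)^{N+3}(1+L_f\tau)(1+a\tau)\,\mu V\sqrt{\frac dn}+M\sqrt{\frac{\log(1/\delta)}{2n}},
\]
where $C$ is a universal constant.
\end{Theorem}

\textbf{Outline of the proof.} A network is built by alternating convex hulls with compositions, which gives Lemma \ref{lem:net}. A short-time flow is the identity plus a small multiple of an average of fields composed with short-time flows. Its tracking cost therefore satisfies an inequality in which it can be absorbed, and no regularity in time is used. Rescaling space and time turns \eqref{eq:ode} into a contractive system on the unit ball, and this is the only step that produces an exponential in $T$. Lemma \ref{lem:comp} joins the short pieces, and Lemmas \ref{lem:chain} and \ref{lem:risk} give the risk bound.

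\begin{Remark}
Fix the constants in Assumptions 1--4. If $\lambda=0$, the bound is polynomial in $T$. If $\lambda<0$, then $\tau\le1/|\lambda|$ and the bound is uniform in $T$. Time-independent neural ODEs are a special case.
\end{Remark}

\begin{Theorem}[Lower bound]\label{thm:lower}
Let $T>0$ and $\lambda\ge1/T$, and let $k,d,n$ be integers with $1\le k\le d/2$ and $n\ge kd$. Consider the time-independent fields $f(z)=Wz$ with $\|W\|_{\rm op}\le\lambda$ and $\|W\|_F\le\sqrt{2k}\,\lambda$. There are a distribution and a loss such that Assumptions 1--4 hold with
\[
N=R_X=\mu=1,\quad\beta=0,\quad L_f=\lambda,\quad a=\sqrt{2k}\,\lambda,\quad M=V=e^{\lambda T},
\]
and every empirical risk minimizer $\hat h$ satisfies
\[
\E\big[R(\hat h)-R^n(\hat h)\big]\ge c\,\frac a{L_f}\,V\sqrt{\frac dn}.
\]
\end{Theorem}

For these classes the upper and lower bounds differ by a factor of at most $C(\lambda T)^2\log^4(e+aT)$. Thus $\sqrt{d/n}$ and the rate $\lambda$ in the exponent are optimal. For $N=1$, so is the linear dependence on $a$, up to logarithms.

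\subsection{Comparison with other bounds}
\begin{Remark}[Verma and Kumar]
For weights and biases that are Lipschitz in time, the main theorem of \cite{VK} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:VK}
R(\hat h)-R^n(\hat h)\le192\mu\sqrt{\frac{bTV'd^{3/2}\log2}{n}}+3M\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
We have dropped a negative term of order $1/n$. Here $V'=(R_X+\beta T)e^{L_fT}$, with $\beta$ their estimate of $|f_t(0)|$, and $b\le V'$ bounds the root mean square of a solution. If their weight bound $\mathcal A$ is taken in the Frobenius norm, their model satisfies our assumptions with $a=(L_\sigma\mathcal A)^N$. Theorem \ref{thm:main} removes the regularity in time, lowers $d^{3/4}$ to $d^{1/2}$, and replaces $e^{L_fT}$ by $e^{\lambda_+T}$.

Our bound has a polynomial prefactor that is absent from \eqref{eq:VK}, and some such factor is necessary. Take $T=\lambda=1$ and $k=\lfloor d/2\rfloor$ in Theorem \ref{thm:lower}. The four assumptions of \cite{VK} hold and $V'=e$. Integrating \eqref{eq:VK} over $\delta$ would bound the expected gap by $Cd^{3/4}/\sqrt n$, whereas it is at least $cd/\sqrt n$. So \eqref{eq:VK} fails for large $d$. The argument in \cite{VK} covers the trajectories $t\mapsto z(t)$, while the risk bound requires a cover of the predictors $x\mapsto h_\theta(x)$. We use no result of that paper.
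\end{Remark}

\begin{Remark}[Marion]
For $\dot z=W_t\sigma(z)$ with $\sum_{i,j}|(W_t)_{ij}|\le R_W$ and entries that are $K_\Theta$-Lipschitz in time, the bound of \cite{Marion} contains a term of order $d^2\sqrt{K_\Theta}\,n^{-1/4}$ and is exponential in $R_W$. This model has the form \eqref{eq:net} with $N=2$ and $a=L_\sigma R_W$. Indeed, omit the zero columns of $W_t$, put $s_j=(L_\sigma|W_te_j|)^{1/2}$, and take $A_1=\operatorname{diag}(s_j)$, activations $s_j\sigma(\cdot/s_j)/L_\sigma$, and $A_2e_j=L_\sigma W_te_j/s_j$. Theorem \ref{thm:main} gives the order $\sqrt{d/n}$ with no condition on $K_\Theta$.
\end{Remark}

\begin{Remark}[Other bounds of order $n^{-1/2}$]
The nonlinear examples of \cite{HR24} need analytic fields and a short horizon. The bounds of \cite{HR22} use stability, but grow with the number of parameters and the number of autonomous pieces. The result of \cite{HSW} concerns one hidden layer, a class of monotone activations and $H^1$ weights, and its hypotheses contain no stability constant. It uses $\ell^\infty$ norms of the weights, so its constants are not directly comparable with ours. To our knowledge, Theorem \ref{thm:main} is the first width-independent bound of order $n^{-1/2}$ for deep Lipschitz dynamics whose exponential rate is the one-sided Lipschitz constant.
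\end{Remark}

\section{CONCLUSION}\label{sec:concl}
Neural ODEs with Frobenius-bounded dynamics generalize at the rate $\sqrt{d/n}$, whatever their width and however irregular their weights are in time. The weight norms enter polynomially, and exponential growth in $T$ comes only from the expansion rate $\lambda_+$. We have not optimized the universal constant. We also do not know whether the factor $1+L_f\tau$ or the depth-dependent logarithmic factor is necessary.

\appendix
\section*{Appendix}
\textbf{Organization of the Appendix.} Sections A.1--A.5 prove the rules for the tracking cost. Sections A.6--A.8 apply them to prove Theorem \ref{thm:main}, and Section A.9 proves Theorem \ref{thm:lower}.

\section{Proofs}\label{app}
When a function has several representations as a sum, composition or convex combination, the sender fixes one before the first round.

\subsection{Proof of Lemma \ref{lem:basic}}
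Monotonicity is immediate. Describing $f_0+bf$ to accuracy $\eps_k$ is equivalent to describing $f$ to accuracy $\eps_k/b$, and the $(\eps,s)$-streams are exactly the $(\eps/b,bs)$-streams. This gives the identity in \eqref{eq:rules}. For a sum, run $(\eps/2,2s)$-protocols for both summands and use $\sqrt{I+I'}\le\sqrt I+\sqrt{I'}$.

(i) Projecting an output onto the convex set $B_q^n$ does not increase its error. While $\eps_k>1$, send a message of length zero and output $0$. From the first index $k_0$ with $\eps_{k_0}\le1$, run an $(\eps_{k_0},s)$-protocol. One of the stated cost exists because $\Gamma(\F,s)<s^\alpha\gamma(\F)$ once $\gamma(\F)$ is finite, which we check next.

(ii) When $\eps_k\le1$, the sender can name a point of an $\eps_k$-net of the unit ball of $H_q$, with $I_k\le nq\log(3/\eps_k)$. Thus $\gamma(\F)\le C\sqrt{nq}$. There is also $\eps_*>0$, depending only on $nq$, such that using this rule in all rounds with $\eps_k<\eps_*$ costs at most $1$. Given $f\in\overline\F$, the sender picks $f'\in\F$ within uniform distance $\eps_*/2$ of $f$. In the rounds with $\eps_k\ge\eps_*$, she runs an $(\eps/2,2s)$-protocol for $f'$. Hence $\Gamma(\overline\F,s)\le2\Gamma(\F,2s)+1$.

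(iii) In round $k$, name a ball of radius $\eps_k$ that contains $f$. The receiver evaluates its center at $\x_k$. \qed

\subsection{Proof of Lemma \ref{lem:chain}}
Run the $(1,1)$-protocol of Lemma \ref{lem:basic}(i) on the constant stream $\x_k=\x$, and put $v_{-1}=0$. Then $f(\x)=\sum_{k\ge0}(v_k-v_{k-1})$. The $k$th term has norm at most $(1+\rho)\eps_k$ and is determined by the transcript up to round $k$. By \eqref{eq:kraft} and Lemma \ref{lem:union}, there are random variables $X_k\ge0$, not depending on $f$, with $\|X_k\|_{L^2}\le C\eps_k$ and
\[
\langle g,f(\x)\rangle\le C\sum_k\eps_k\sqrt{\bar I_k}+\sum_kX_k\le C\gamma(\F)+\sum_kX_k.
\]
Take the supremum over $f$ and then the $L^2$ norm. \qed

\subsection{Proof of Lemma \ref{lem:online}}
Write $u_k=w_0+\dots+w_k$. The parties maintain a set $P_k\ni u_k$ of diameter at most $\eps_k$, starting from $P_{-1}=\{0\}$. Round $k$ has two parts.

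First, they partition $Q_k$ into $m_k$ sets of diameter at most $\eps_k$, as in Lemma \ref{lem:sud}(i). The sender names the set $Q_k'$ containing $w_k$, with length $\log m_k$. Both now know the set $D_k=P_{k-1}+Q_k'$, which contains $u_k$.

Second, they partition $D_k$ greedily. Put $E_1=D_k$. While $E_l\ne\emptyset$, choose $t_l\in E_l$ with
\begin{equation}\label{eq:greedy}
G\big(E_l\cap B(t_l,2\eps_{k+1})\big)\ge\sup_{t\in E_l}G\big(E_l\cap B(t,2\eps_{k+1})\big)-\eps_k.
\end{equation}
The $l$th cell is $E_l\cap B(t_l,\eps_k/2)$, and $E_{l+1}=E_l\setminus B(t_l,\eps_k/2)$. The centers are $\eps_k/2$-separated in a bounded set, so the procedure stops. The sender names the index $l_k$ of the cell containing $u_k$, with length $\log(2l_k^2)$. This is allowed because $\sum_l1/(2l^2)<1$. That cell is $P_k$, and the output is $v_k=t_{l_k}$.

To bound the cost, consider
\[
Z=P_k\cap(P_{k+1}-Q'_{k+1}).
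\]
This set contains $u_k$ and has diameter at most $2\eps_{k+1}$. Since $P_{k+1}\subset P_k+Q'_{k+1}$, we have $P_{k+1}\subset Z+Q'_{k+1}$. Therefore
\[
G(P_{k+1})\le G(Z)+G(Q_{k+1}).
\]
For each $l\le l_k$, the set $Z$ lies in the set $E_l$ of round $k$, and in a ball of radius $2\eps_{k+1}$ around any of its own points. So the left side of \eqref{eq:greedy} is at least $G(Z)-\eps_k$. Lemma \ref{lem:sud}(ii), applied to these $l_k$ subsets of $D_k$, gives
\[
G(P_{k-1})+G(Q_k)\ge G(D_k)\ge c_0\eps_k\sqrt{\log l_k}+G(Z)-\eps_k.
\]
Combining the last two displays,
\[
c_0\eps_k\sqrt{\log l_k}\le G(P_{k-1})-G(P_{k+1})+G(Q_k)+G(Q_{k+1})+\eps_k.
\]
Widths are nonnegative, $G(P_{-1})=0$ and $G(P_0)\le G(Q_0)$. Summing over $k$ therefore gives $\sum_k\eps_k\sqrt{\log l_k}\le C(\eps+\sum_kG(Q_k))$. Finally, $\sqrt{I_k}\le\sqrt{\log m_k}+1+\sqrt{2\log l_k}$ and $\eps_k\sqrt{\log m_k}\le CG(Q_k)$. \qed

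\subsection{Proof of Lemma \ref{lem:conv}}
By Lemma \ref{lem:basic}(ii), we may omit the closure from the definition of $\co_d\F$. Fix $\eps\le1$ and $s\ge2$, and put $J=\lceil\log_2s\rceil$. We will use
\begin{equation}\label{eq:geom}
J+1\le\sum_{j=0}^J2^{\alpha(J-j)}\le C\alpha^{-1}s^\alpha.
\end{equation}
For $0\le j\le J$, every $(\eps,s)$-stream is a $(2^j\eps,2^{J-j})$-stream. Fix a protocol for $\F$ with these parameters, as in Lemma \ref{lem:basic}(i). On a given $(\eps,s)$-stream, denote its outputs by $v_k^j(f)$ and its total lengths by $\bar I_k^j(f)$. By \eqref{eq:kraft},
\begin{equation}\label{eq:costj}
\sum_k2^j\eps_k\sqrt{\bar I_k^j(f)}\le2\cdot2^{\alpha(J-j)}\gamma(\F).
\end{equation}
Put $w_0(f)=v_0^0(f)$ and $w_k(f)=v_k^0(f)-v_{k-1}^0(f)$ for $k\ge1$.

\emph{Step 1: a linear bound on the increments.} We construct numbers $\pi_k(f)\ge0$ and random variables $X_k(g)\ge0$, depending on the stream only through $\x_0,\dots,\x_k$, such that for all $f\in\F$,
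\begin{equation}\label{eq:lin}
\langle g,w_k(f)\rangle\le\pi_k(f)+X_k(g),\qquad
\sum_k\pi_k(f)+\sum_k\|X_k\|_{L^2}\le C\alpha^{-1}s^\alpha\gamma(\F).
\end{equation}
For $k\ge1$, write $w_k(f)$ as the sum of the successive differences along the list
\[
v_k^0,\ v_k^1,\ \dots,\ v_k^J,\ v_{k-1}^J,\ \dots,\ v_{k-1}^1,\ v_{k-1}^0.
\]
A difference between superscripts $j$ and $j+1$ has norm at most $3\rho2^j\eps_k$, and it vanishes if $2^j\eps_k>1$. The middle difference has the same two properties with $j=J$, because $f$ is $1$-Lipschitz and $\|\x_k-\x_{k-1}\|\le2^J\eps_k$. Each difference is determined by a pair of transcripts. Apply Lemma \ref{lem:union} to each one with $2^j\eps_k\le1$, using the sum of the two total lengths. This gives the first part of \eqref{eq:lin} with
\[
\pi_k(f)=C\sum_{j=0}^J2^j\eps_k\Big(\sqrt{\bar I_k^j(f)}+\sqrt{\bar I_{k-1}^j(f)}\Big),\qquad
\|X_k\|_{L^2}\le C\sum_{j=0}^J2^j\eps_k\mathbf 1_{\{2^j\eps_k\le1\}}.
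\]
For $k=0$, choose for each first message $\omega$ of the protocol $j=0$ a function $f_\omega$ that produces it. If $f$ produces $\omega$, then $w_0(f)=f_\omega(\x_0)+e_\omega$, where $e_\omega$ depends only on $\omega$ and $\|e_\omega\|\le\eps$. Apply Lemma \ref{lem:chain} to the first term and Lemma \ref{lem:union} to the second. We may then take $\pi_0(f)=\eps\sqrt{2\bar I_0^0(f)}$ and $\|X_0\|_{L^2}\le C\gamma(\F)$.

Now $\sum_{k\ge1}\|X_k\|_{L^2}\le C(J+1)$. The second part of \eqref{eq:lin} follows from \eqref{eq:geom} and \eqref{eq:costj}.

\emph{Step 2: averaging.} Write $F\in\co_d\F$ as $F=(c_i\operatorname{Av}_if)_{i\le d}$, where $\operatorname{Av}_i$ averages $f$ over a finitely supported probability measure on $\F$. Define
\[
W_k(F)=\big(c_i\operatorname{Av}_iw_k(f)\big)_{i\le d},\qquad\Pi_k(F)=\sum_{i=1}^dc_i\operatorname{Av}_i\pi_k(f).
\]
Since $\sum_ic_i^2\le1$, we have
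\[
\|W_0(F)+\dots+W_k(F)-F(\x_k)\|\le\eps_k,\qquad\sum_k\Pi_k(F)\le\sqrt d\,\sup_f\sum_k\pi_k(f).
\]
For a standard Gaussian vector $g=(g^1,\dots,g^d)$ of $H_{qd}=H_q^d$, \eqref{eq:lin} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:vec}
\langle g,W_k(F)\rangle\le\Pi_k(F)+\Big(\sum_{i=1}^dX_k(g^i)^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: the protocol.} In round $k$, the sender first transmits $m_k=\lfloor\Pi_k(F)/\eps_k\rfloor+1$, with length $\log(2m_k^2)\le m_k^2$. This contributes at most $\Pi_k(F)+\eps_k$ to the cost. Both parties now know the bounded set
\[
Q_k=\{W_k(F'):F'\in\co_d\F,\ \Pi_k(F')\le m_k\eps_k\},
\]
which contains $W_k(F)$. By \eqref{eq:vec},
\[
G(Q_k)\le\Pi_k(F)+\eps_k+\sqrt d\,\|X_k\|_{L^2}.
\]
They apply Lemma \ref{lem:online} to the sets $Q_k$ and the points $W_k(F)$. The output is within $2\eps_k$ of $F(\x_k)$. This is a $(2\eps,s/2)$-protocol, and by \eqref{eq:lin} its cost is at most $C\alpha^{-1}s^\alpha\sqrt d\,\gamma(\F)$. As $\eps\le1$ and $s\ge2$ were arbitrary, the lemma follows. \qed

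\subsection{Proof of Lemma \ref{lem:comp}}
Fix $\eps>0$ and $s\ge1$. Put $\eta_j=\kappa^{-(J-j)/2}/S$ and $s'=S(s+4\rho)$. For each $j$, take an $(\eta_j\eps,s')$-protocol for $\F_j$ as in Lemma \ref{lem:basic}(i). To describe $f_J\circ\dots\circ f_1$, run these protocols in order within each round. Protocol $j$ receives $\x_k^{j-1}$ and outputs $\x_k^j$, where $\x_k^0=\x_k$.

We check by induction that each protocol receives an admissible stream. The first does because $S\eta_1\ge1$. If the first $j$ do, then
\begin{equation}\label{eq:err}
\|\x_k^j-f_j\circ\dots\circ f_1(\x_k)\|\le\eps_k\sum_{i\le j}\kappa^{j-i}\eta_i=\eps_k\eta_j\sum_{i\le j}\kappa^{(j-i)/2}\le S\eta_j\eps_k.
\end{equation}
For $j<J$, we have $\eta_j\le2\eta_{j+1}$ and $S\eta_{j+1}\ge1$. Hence
\[
\|\x_k^j-\x_{k-1}^j\|\le\big(s+(1+\rho)S\eta_j\big)\eps_k\le s'\eta_{j+1}\eps_k,
\]
which completes the induction.

Since $S\eta_J=1$, \eqref{eq:err} shows that $\x_k^J$ has the required accuracy. Lengths add and the square root is subadditive, so the cost is at most
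\[
\sum_j\eta_j^{-1}(s')^\alpha\gamma(\F_j)\le S^2(s')^\alpha\max_j\gamma(\F_j)\le CS^{2+\alpha}s^\alpha\max_j\gamma(\F_j).
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:net}}
Define normalized classes on $B_d$ by
\[
\mathcal U_1=\{u\mapsto\langle w,u\rangle:|w|\le1\},\quad\mathcal V_j=\mathcal L\circ\mathcal U_j,\quad\mathcal U_{j+1}=\co_1\mathcal V_j,\quad\mathcal N=\co_d\mathcal V_N.
\]
To track $\mathcal U_1$ with $\eps\le1$ and $s\ge1$, put $\x_{-1}=0$ and apply Lemma \ref{lem:online} to
\[
Q_k=\{(\langle w,x_{k,i}-x_{k-1,i}\rangle)_{i\le n}:|w|\le1\}.
\]
Jensen's inequality gives $G(Q_k)\le\|\x_k-\x_{k-1}\|$. This is at most $1$ for $k=0$, and at most $\min(2,s\eps_k)\le2(s\eps_k)^\alpha$ for $k\ge1$. Summing gives $\gamma(\mathcal U_1)\le C/\alpha$.

Lemma \ref{lem:comp} with $J=2$ and $\kappa=1$, together with \eqref{eq:base}, gives $\gamma(\mathcal V_j)\le C\gamma(\mathcal U_j)$. Then $N$ applications of Lemma \ref{lem:conv} give $\gamma(\mathcal N)\le(C/\alpha)^{N+1}\sqrt d$.

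It remains to check membership. If some $A_j$ is zero, then $f$ is constant and there is nothing to prove. Otherwise let $z_j(\cdot)$ be the output of layer $j$, with $z_0$ the identity, and put
\[
a_j=r\prod_{i\le j}\|A_i\|_F,\qquad\tilde z_j(u)=\frac{z_j(ru)-z_j(0)}{a_j}.
\]
We show by induction that $\langle w,\tilde z_j\rangle\in\mathcal U_{j+1}$ whenever $|w|\le1$. This holds for $j=0$.

Assume it for $j-1$. Write a nonzero row $l$ of $A_j$ as $\nu_lw_l$ with $\nu_l>0$ and $|w_l|=1$. Let $\sigma$ be the activation of that neuron and $\xi$ its preactivation at input $0$. The $l$th coordinate of $\tilde z_j$ equals
\[
c_l\,\phi_l(\langle w_l,\tilde z_{j-1}\rangle),\qquad\text{where}\quad c_l=\frac{\nu_l}{\|A_j\|_F},\quad
\phi_l(t)=\frac{\sigma(\xi+\nu_la_{j-1}t)-\sigma(\xi)}{\nu_la_{j-1}}.
\]
Here $\phi_l\in\mathcal L$, and zero rows give zero coordinates. Thus $\tilde z_j=(c_lq_l)_l$ with $q_l\in\mathcal V_j$ and $\sum_lc_l^2=1$. Since $\mathcal V_j=-\mathcal V_j$, the Cauchy--Schwarz inequality gives $\langle w,\tilde z_j\rangle\in\co_1\mathcal V_j$, which completes the induction.

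At $j=N$, the same representation shows $\tilde z_N\in\mathcal N$. The map in the lemma is $\tilde z_N$ multiplied by $a_N/(ar)\le1$. \qed

\subsection{Proof of Lemma \ref{lem:flow}}
Let $\vartheta\in(0,1]$, to be chosen, and put $\Delta=\vartheta/K$. Let $\mathcal S$ be the normalized class of all flow maps $\Phi_{t_0,t}$ of the family with $t-t_0\le\Delta$. They satisfy
\[
\Phi_{t_0,t}=\mathrm{id}+K\int_{t_0}^t(F_{t'}/K)\circ\Phi_{t_0,t'}\,dt'.
\]
The integrand belongs to $\mathcal E\circ\mathcal S$. On any finite subset of $B_d$, its time average is a limit of finite convex combinations of its values. All these maps are $1$-Lipschitz, so the approximation can be made uniform on $B_d$. Hence
\[
\mathcal S\subset\mathrm{id}+\vartheta\,\co_1(\mathcal E\circ\mathcal S).
\]
By \eqref{eq:rules} and Lemmas \ref{lem:conv} and \ref{lem:comp}, there is a universal $C_1\ge1$ with
\[
\gamma(\mathcal S)\le1+\vartheta\,\gamma\big(\co_1(\mathcal E\circ\mathcal S)\big)\le1+\frac{C_1\vartheta}\alpha\big(\gamma(\mathcal E)+\gamma(\mathcal S)\big).
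\]
Choose $\vartheta=\alpha/(2C_1)$. Since $\gamma(\mathcal S)$ is finite by Lemma \ref{lem:basic}(ii), we obtain $\gamma(\mathcal S)\le2+\gamma(\mathcal E)\le3\gamma(\mathcal E)$.

Divide $[0,T']$ into $J=\lceil T'/\Delta\rceil$ equal intervals. Their common length $\Delta'$ lies in $[\Delta/2,\Delta]$. The flow maps over these intervals belong to $\mathcal S$ and are $\kappa$-Lipschitz with $\kappa=e^{-\Delta'}\ge1/4$. In Lemma \ref{lem:comp},
\[
S\le\frac1{1-e^{-\Delta/4}}\le\frac8\Delta=\frac{16C_1K}\alpha.
\]
That lemma and the inequality $\alpha^{-\alpha}\le2$ finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: rescaling.} Put
\[
\nu=\lambda+1/\tau\ge0,\qquad r(t)=(R_X+\beta\tau)e^{\nu t},\qquad T'=T/\tau\ge1,\qquad K=2(1+L_f\tau).
\]
Either $\tau=T$ or $\nu=0$, so $r(T)\le eV$. The function $u(t)=z(\tau t)/r(\tau t)$ solves $\dot u=F_t(u)$ on $[0,T']$, where, with $r=r(\tau t)$,
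\[
F_t(u)=\frac\tau r f_{\tau t}(ru)-\tau\nu u.
\]
By Assumptions 2 and 3,
\[
\langle F_t(u)-F_t(u'),u-u'\rangle\le-|u-u'|^2,\qquad|F_t(0)|\le1,\qquad\operatorname{Lip}(F_t)\le K-1.
\]
The first inequality and Gronwall's lemma show that $\Phi_{t_0,t}$ is $e^{-(t-t_0)}$-Lipschitz. Along a solution,
\[
\tfrac d{dt}|u|^2\le-2|u|^2+2|u|\le1-|u|^2
\]
almost everywhere, so $B_d$ is forward invariant. Finally, the class $\mathcal E$ of the restrictions to $B_d$ of all the maps $F_t/K$, over all $t$ and $\theta$, is normalized. Thus Lemma \ref{lem:flow} applies.

\emph{Step 2: the tracking cost.} Let $D=(1+a\tau)/(1+L_f\tau)\ge1$. Since $a\tau/K\le D$, Lemma \ref{lem:net} gives
\[
\mathcal E\subset-\frac{\tau\nu}K\,\mathrm{id}+\mathcal C+D\mathcal N.
\]
By \eqref{eq:rules}, $\Gamma(\mathcal E,s)\le2\Gamma(\mathcal C,2s)+2D\,\Gamma(\mathcal N,2Ds)$. With \eqref{eq:base}, this yields $\gamma(\mathcal E)\le(C/\alpha)^{N+1}D^{1+\alpha}\sqrt d$. Lemma \ref{lem:flow} now gives
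\[
\gamma(\mathcal G)\le(C/\alpha)^{N+3}(1+L_f\tau)(1+a\tau)^{1+\alpha}\sqrt d.
\]

\emph{Step 3: the risk.} We have $h_\theta(x)=r(T)\,\Phi_{0,T'}(x/r(0))$, and $x/r(0)\in B_d$ when $|x|\le R_X$. By Lemma \ref{lem:chain}, the class $\mathcal H=\{h_\theta:\theta\in\Theta\}$ therefore satisfies $G(\mathcal H(\x))\le CV\gamma(\mathcal G)$ for all such inputs. Choose $\alpha=1/\log(e+a\tau)$, so that $(1+a\tau)^\alpha\le e$, and apply Lemma \ref{lem:risk}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Put $D=d-k$, so that $D\ge d/2\ge k$, and identify $\R^D$ with the last $D$ coordinates of $\R^d$. We use three standard facts.
\begin{itemize}
\item[(a)] There is $U\subset\{\pm1\}^D$ with $|U|\ge e^{D/8}$ and mutual Euclidean distances at least $\sqrt D$ (the Gilbert--Varshamov bound).
\item[(b)] For a universal $C_2\ge1$, a $D\times k$ matrix of independent uniform signs has operator norm at most $C_2\sqrt D$ with probability at least $1/2$ \cite[Theorem 4.4.5]{Ver}.
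\item[(c)] The expected maximum of $|U|$ independent sums of $m$ uniform signs is at least $c\min(m,\sqrt{m\log|U|})$ (Sudakov minoration for Bernoulli processes \cite[Chapter 5]{Tal}).
\end{itemize}

\emph{The learning problem.} Given $\zeta_1,\dots,\zeta_k\in\{\pm1\}^D$, and writing $\odot$ for the coordinatewise product, define
\[
p_{j,u}=\frac Ve\Big(e_j+\frac{\zeta_j\odot u}{C_2\sqrt D}\Big)\quad(j\le k,\ u\in U),\qquad\Delta=\frac V{2eC_2}.
\]
For fixed $j$, these points are $2\Delta$-separated. Draw $j\in\{1,\dots,k\}$ and $\xi\in\{\pm1\}^U$ uniformly and independently. The input is $x=e_j$ and the label is $y=(j,\xi)$. The finitely many labels may be identified with distinct points of $B_d$. Set
\[
\ell\big((j,\xi),z\big)=\Delta-\sum_{u\in U}\xi_u\big(\Delta-|z-p_{j,u}|\big)_+.
\]
The summands are nonzero on disjoint open balls. So the loss is $1$-Lipschitz in $z$ and takes values in $[0,2\Delta]\subset[0,V]$. Every predictor has risk $\Delta$. Hence an empirical risk minimizer maximizes $R-R^n$. This maximum is nonnegative, because the predictor with $W=0$ outputs $e_j$, which lies outside all the balls.

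\emph{A predictor that overfits.} For a sample $(j_i,\xi_i)_{i\le n}$, put $S_{j,u}=\sum_{i:j_i=j}\xi_{i,u}$, and let $u_j$ maximize $S_{j,u}$ over $u$. Now draw the $\zeta_j$ uniformly and independently of each other and of the sample. Define a matrix $Q$ by
\[
Qe_j=\frac{\zeta_j\odot u_j}{C_2\sqrt D}\quad(j\le k),\qquad Qe_j=0\quad(j>k).
\]
Conditionally on the sample, (b) shows that $\|Q\|_{\rm op}\le1$ with probability at least $1/2$.

On this event, let $P$ be the orthogonal projection onto the span of $e_1,\dots,e_k,Qe_1,\dots,Qe_k$, and put
\[
W=(\lambda-1/T)P+Q/T.
\]
This matrix has operator norm at most $\lambda$ and rank at most $2k$, so it belongs to the class. Since $PQ=QP=Q$ and $Q^2=0$, for $j\le k$ we have
\[
e^{TW}e_j=e^{\lambda T-1}(e_j+Qe_j)=p_{j,u_j}.
\]
The gap $R-R^n$ of this predictor is therefore $\frac\Delta n\sum_j\max_uS_{j,u}$.

\emph{Averaging.} It follows that
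\[
\E_\zeta\,\E\big[R(\hat h)-R^n(\hat h)\big]\ge\frac\Delta{2n}\sum_{j=1}^k\E\max_uS_{j,u}.
\]
The number of indices $i$ with $j_i=j$ is binomial with mean $n/k\ge d$. By the Paley--Zygmund inequality, it is at least $n/(2k)\ge d/2$ with probability at least $1/8$. Since $\log|U|\ge d/16$, fact (c) gives $\E\max_uS_{j,u}\ge c\sqrt{nd/k}$. The right side above is thus at least $cV\sqrt{kd/n}$, and some fixed $\zeta$ attains this bound. As $a/L_f=\sqrt{2k}$, the theorem follows. \qed

\end{document}
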